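\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}

\title{Optimal Sampling of Sparse Trigonometric Polynomials\\ of Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu showed that about $(M\log D)^2$ explicit points suffice to reconstruct all $M$-sparse trigonometric polynomials of fixed degree $q$ in $d$ variables, where $D=(2q+1)^d$. We determine how far this number can be lowered when the points need not be explicit. For all $d$ and all $1\le M\le D$, we prove that $C(q,\delta)\,M\log(eD/M)$ independent uniform points of $[0,1]^d$ give the restricted isometry property of order $M$ and constant $\delta$, with probability at least $0.99$. This is the rate of Gaussian matrices, with no extra logarithm. It follows that, for fixed $q$ and $2\le M\le D$, the least number of points from which basis pursuit recovers all these polynomials has order $M\log(eD/M)$. For random points of the grid of mesh $1/m$, $m\ge 2q+1$, the same rate holds for all $d$ and $M$ if and only if $m-m/p>2q$, where $p$ is the least prime factor of $m$.
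\end{abstract}

\section{Introduction}

We ask how many point values are needed to reconstruct all sparse trigonometric polynomials of a fixed degree in many variables. Let $q,d\ge1$ be integers and put
$$
Q:=\{-q,\ldots,q\},\qquad D:=(2q+1)^d,\qquad e_k(x):=e^{2\pi i k\cdot x}.
$$
For $T\subset Q^d$ let $\Pi_T$ be the span of the $e_k$ with $k\in T$, and let $\Pi_q^d(M)$ be the union of the spaces $\Pi_T$ with $|T|\le M$. For $f=\sum c_ke_k$ we write $\|f\|:=\|c\|_2$. A sampling set $X=(x_1,\ldots,x_N)$ in $[0,1]^d$, in which repetitions are allowed, has the $N\times D$ sampling matrix ${\mathcal F}_X:=(e_k(x_j))$.

We consider two decoders. Basis Pursuit (BP) returns the coefficient vector of least $\ell_1$ norm that matches the samples. Orthogonal Matching Pursuit (OMP) selects at each step the column best correlated with the residual and then refits by least squares. From Weil's bound for exponential sums, Xu obtained the following result.

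\begin{thm}[\cite{Xu}]\label{th:xu}
Let $N\ge\max\{2q+1,(d-1)^2(2M-1)^2+1\}$ be prime. Then BP and OMP recover every $f\in\Pi_q^d(M)$ from its values at the points $(j,j^2,\ldots,j^d)/N \bmod 1$, $1\le j\le N$.
\end{thm}

The regime singled out in \cite{Xu} is that of fixed $q$ and variable $d$, where this sample size has order $(M\log D)^2$. Smaller sampling sets come from the Restricted Isometry Property (RIP). We say that $X$ has the RIP of order $M$ with constant $\delta$ if
\begin{equation}\label{eq:rip}
\Big|\frac1N\sum_{j=1}^N|f(x_j)|^2-\|f\|^2\Big|\le\delta\|f\|^2
\qquad\text{for all } f\in\Pi_q^d(M).
\end{equation}
As in \cite{KR,Xu}, there are two probability models, each with independent points $x_1,\ldots,x_N$.

(1) In the \emph{continuous model} the points are uniform on $[0,1]^d$.

(2) In the \emph{grid model} they are uniform on $\Omega:=\{0,\frac1m,\ldots,\frac{m-1}m\}^d$. We assume $m\ge2q+1$, since otherwise two of the $e_k$ agree on $\Omega$.

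The best general bound that we know for the grid model comes from the next theorem, applied to the Fourier matrix of size $n=m^d$.

\begin{thm}[\cite{BIK}]\label{th:bik}
Let $H\in\C^{n\times n}$ satisfy $H^*H=nI$ and $|H_{jk}|\le1$, and let $0<\delta<1/4$. If
$$
C_\delta\, M\log(2M)\log(2en/M)\le N\le n/2,
$$
then $N$ random distinct rows of $H$, divided by $\sqrt N$, have the RIP of order $M$ with constant $\delta$ with probability $1-O(1/n)$.
\end{thm}

A Gaussian matrix with $D$ columns needs only $O(M\log(eD/M))$ rows. The extra factor $\log M$ in Theorem \ref{th:bik} cannot be removed in general, because Walsh functions require it \cite{BLLMR}. Polynomials of fixed degree have the same product structure as Walsh polynomials, so one might expect them to require it too.

This paper has two aims. The first is to show that they do not. Call $m$ \emph{admissible} if
\begin{equation}\label{eq:adm}
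m-m/p>2q,\qquad\text{where $p$ is the least prime factor of $m$.}
\end{equation}
Every $m>4q$ is admissible, and so is every prime $m>2q+1$. We prove that, in the continuous model and on every admissible grid,
$$
N\ge C(q,\delta)\,M\log(eD/M)
$$
points satisfy (\ref{eq:rip}) with probability at least $0.99$, for all $d$ and all $1\le M\le D$ (Theorem \ref{th:main}). When $M$ is a fixed power of $D$, this saves a factor of order at least $\log D$ over Theorem \ref{th:bik}.

The second aim is to show that this result is sharp. For fixed $q$ and $2\le M\le D$, the least size of a sampling set for BP has order exactly $M\log(eD/M)$ (Theorem \ref{th:opt}). On every grid that is not admissible, the factor $\log M$ returns (Theorem \ref{th:grid}).

The results have three restrictions. The constants depend on $q$, and we do not estimate this dependence. Our sampling sets, unlike those of Theorem \ref{th:xu}, are not explicit. Finally, our statement for OMP allows $12M$ steps. The near-optimality discussed in \cite{Xu} concerns OMP stopped after $M$ steps (see \cite{Rau}), and we prove nothing about that decoder.

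The paper is organized as follows. In Section 2 we show that a sparse polynomial is dominated, on most of its $L^2$ mass, by the maximum of a family of sparser polynomials, and we discuss related work. In Section 3 we use these majorants to locate the large values of the polynomial cheaply, and we prove the RIP. Section 4 contains the lower bounds.

Throughout, $C$ denotes a constant that depends only on $q$ and may change from line to line. In Sections 2 and 3, $m$ is admissible and $\mu$ is the uniform probability measure on $\Omega$. The $e_k$, $k\in Q^d$, are orthonormal in $L^2(\mu)$.

\section{Majorants of sparse polynomials}

\subsection{An inequality in one variable}

We use (\ref{eq:adm}) only through the following fact: \emph{$Q$, viewed in $\Z_m$, contains no coset of a nontrivial subgroup.} Indeed, a coset of order $r\ge2$ would give $r$ distinct integers in $[-q,q]$ that are congruent modulo $m/r$. This would force $2q\ge m-m/r\ge m-m/p$.

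\begin{lem}\label{le:one}
There are $K\ge1$ and $0<\theta<1/2$, depending only on $q$, with the following property. For $d=1$, every probability vector $(\rho_b)_{b\in Q}$ and every $z\in\C^Q$,
\begin{equation}\label{eq:one}
\Big\|\sum_{b\in Q}z_be_b\Big\|_{L^4(\mu)}^2\le\sum_{b\in Q}\min\{K,\rho_b^{-\theta}\}\,|z_b|^2,
\end{equation}
where $0^{-\theta}=\infty$.
\end{lem}

\begin{proof}
The left side is the same for all $m>4q$, so there are only finitely many cases and we may fix $m$. Increasing $K$ or $\theta$ preserves (\ref{eq:one}). By compactness it suffices to find $K$ and $\theta$ that work for all $\rho$ near a given probability vector $\rho^*$.

Let $S$ be the support of $\rho^*$ and let $n=2q+1$. Put $g_0=\sum_{b\in S}z_be_b$ and $g_1=\sum_{b\notin S}z_be_b$. Note that $\|g_1\|_4^2\le\|g_1\|_\infty^2\le n\|g_1\|^2$.

Suppose first that $|S|=1$. Then $|g_0|$ is a constant $a$ and $\int\bar g_0g_1\,d\mu=0$. Hence
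\begin{align*}
\|g_0+g_1\|_4^4&=a^4+2a^2\|g_1\|^2+\int\big(2\re(\bar g_0g_1)+|g_1|^2\big)^2d\mu\\
&\le a^4+10a^2\|g_1\|^2+2n^2\|g_1\|^4\le\big(a^2+5n\|g_1\|^2\big)^2 .
\end{align*}
So (\ref{eq:one}) holds with $K=5n$ and $\theta=1/4$ whenever $\rho_b\le(5n)^{-4}$ for all $b\notin S$.

Now suppose that $|S|\ge2$. For $s\in\Z_m$ put $\omega_s=\sum_{a+b=s}\sqrt{\rho^*_a\rho^*_b}$, where $a,b$ range over $S$. Then $\omega_s\le1$, and $\omega_s=1$ implies $s-S=S$. By the Cauchy--Schwarz inequality,
$$
\|g_0\|_4^4=\sum_s\Big|\sum_{a+b=s}z_az_b\Big|^2
\le\sum_s\omega_s\sum_{a+b=s}\frac{|z_az_b|^2}{\sqrt{\rho^*_a\rho^*_b}}
\le\Big(\sum_{b\in S}\frac{|z_b|^2}{\sqrt{\rho^*_b}}\Big)^2 .
$$
Assume that both inequalities are equalities and that $z_{a_0}\ne0$ for some $a_0\in S$. For $s=2a_0$ we get $\omega_s=1$ and $s-S=S$. Moreover $z_az_{s-a}/\sqrt{\rho^*_a\rho^*_{s-a}}$ does not depend on $a\in S$. Thus $z_a\ne0$ for all $a\in S$. It follows that $\omega_s=1$ for all $s\in S+S$, so $S+S-S=S$. Then $S$ is a coset of a nontrivial subgroup, which is impossible.

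The inequality is therefore strict when $g_0\neq0$. By compactness of the unit sphere there is $\eta>0$ such that $(1+\eta)^2\|g_0\|_4^2\le\sum_{b\in S}|z_b|^2/\sqrt{\rho_b^*}$ for all $z$. Consequently
$$
\|g_0+g_1\|_4^2\le\sum_{b\in S}\frac{|z_b|^2}{(1+\eta)\sqrt{\rho^*_b}}+(1+\eta^{-1})\,n\sum_{b\notin S}|z_b|^2 .
$$
Choose $K\geq1$ larger than all these coefficients. Choose $0<\theta<1/2$ so that $(\rho_b^*)^{-\theta}>(1+\eta)^{-1}(\rho_b^*)^{-1/2}$ for $b\in S$. Then (\ref{eq:one}) holds for all $\rho$ near $\rho^*$.
\end{proof}

\subsection{Square functions and sparser majorants}

For $f=\sum c_ke_k$ and a set $I$ of frequencies, put $f_I:=\sum_{k\in I}c_ke_k$. We use the convention $0/0=0$.

\begin{lem}\label{le:square}
Let $T\subset Q^d$ and let $h\ge1$ be real. There is a partition $\mathcal P$ of $T$ into sets of size at most $h$ such that, for every $f\in\Pi_T$, the function $W=\sum_{I\in\mathcal P}|f_I|^2$ satisfies
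$$
\int\frac{|f|^4}{W}\,d\mu\le K^2\max\{1,|T|/h\}^{2\theta}\,\|f\|^2 .
$$
\end{lem}

\begin{proof}
We use induction on $d$. If $|T|\le h$, we take the trivial partition, and the integral equals $\|f\|^2$. This covers the case $d=0$.

Otherwise, split $T$ into sets $T_b$ according to the value $b$ of the last coordinate. Regard each nonempty $T_b$ as a subset of $Q^{d-1}$ and partition it by the same rule. Writing $x=(x',y)$ with $y$ the last variable, we have
$$
f(x)=\sum_bf_b(x')e_b(y),\qquad W(x)=\sum_bW_b(x'),
$$
where $W_b$ is the function associated with $f_b$ and the partition of $T_b$. In particular $W$ does not depend on $y$. Put $\rho_b=|T_b|/|T|$ and $K_b=\min\{K,\rho_b^{-\theta}\}$. By Lemma \ref{le:one} and the Cauchy--Schwarz inequality, the average of $|f|^4/W$ over $y$ is at most
$$
\frac{\big(\sum_bK_b|f_b|^2\big)^2}{\sum_bW_b}\le\sum_bK_b^2\,\frac{|f_b|^4}{W_b}.
$$
Now average over $x'$. If $|T_b|\le h$, the term with index $b$ contributes at most $K^2\|f_b\|^2$. If $|T_b|>h$, it contributes at most
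$$
\rho_b^{-2\theta}K^2(|T_b|/h)^{2\theta}\|f_b\|^2=K^2(|T|/h)^{2\theta}\|f_b\|^2 .
$$
Since $\sum_b\|f_b\|^2=\|f\|^2$, the lemma follows.
\end{proof}

Set $\gamma:=(1-2\theta)/3$, so that $0<\gamma<1$. In Section 3 the cost of describing a polynomial will be governed by its number of terms times its squared norm. The next lemma gives majorants for which the sum of these products is $O(2^{-\gamma s}M)$.

\begin{lem}\label{le:maj}
Let $f\in\Pi_q^d(M)$ with $\|f\|=1$, and let $s$ be an integer with $1\le s\le\log_2M$. There are polynomials $g_{s,1},\ldots,g_{s,2^s}\in\Pi_q^d(2^{1-s}M)$ such that
$$
\sum_l\|g_{s,l}\|^2\le C_1\,2^{(1-\gamma)s},\qquad
\int_{\{\max_l|g_{s,l}|<|f|\}}|f|^2\,d\mu\le C_1\,2^{-\gamma s},
$$
where $C_1$ depends only on $q$.
\end{lem}

\begin{proof}
Apply Lemma \ref{le:square} to the set of frequencies of $f$, with $h=2^{-s}M$. Collect the parts into groups, closing a group as soon as it contains at least $h$ frequencies. This gives groups $\mathcal P_1,\ldots,\mathcal P_{2^s}$, some possibly empty, each with at most $2h$ frequencies. Put $W^{(l)}=\sum_{I\in\mathcal P_l}|f_I|^2$, so that $W=\sum_lW^{(l)}$.

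Let $\xi_I$ be standard complex Gaussian variables and let $Y_l$ be uniform on $[2^{-s},1+2^{-s}]$, all independent. With $\kappa=2^{(1-2\gamma)s}$, define
$$
G_l=\sum_{I\in\mathcal P_l}\xi_If_I,\qquad g_{s,l}=\sqrt{\kappa/Y_l}\;G_l .
$$
Then $\E\sum_l\|g_{s,l}\|^2=\kappa\log(1+2^s)\le C2^{(1-\gamma)s}$.

Fix $x$ with $f(x)\ne0$ and put $a=\kappa/|f(x)|^2$. We have $\Pr(Y_l>v)\le\exp(2^{-s}-v)$ for all $v\ge0$, and $G_l(x)$ is a complex Gaussian variable of variance $W^{(l)}(x)$. Therefore
$$
\Pr\big(\max_l|g_{s,l}(x)|<|f(x)|\big)\le e\prod_l\E\, e^{-a|G_l(x)|^2}
=\frac{e}{\prod_l(1+aW^{(l)}(x))}\le\frac{e|f(x)|^2}{\kappa W(x)} .
$$
By Lemma \ref{le:square}, the integral in the statement has expectation at most $eK^22^{2\theta s}/\kappa=eK^22^{-\gamma s}$. By Markov's inequality, there is an outcome for which both quantities are at most three times their expectations.
\end{proof}

\subsection{Related work}

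The RIP for random Fourier samples goes back to Cand\`es and Tao \cite{CT}. The logarithmic factors were reduced by Rudelson and Vershynin \cite{RV}, Bourgain \cite{Bou}, and Haviv and Regev \cite{HR}, among others. At fixed $\delta$, the bound $O(M\log^2M\log D)$ of Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} covers the continuous model. Theorem \ref{th:bik} is due to Burstein, Iosevich and Krause. All these arguments apply to Walsh functions as well, so by \cite{BLLMR} they cannot reach the Gaussian rate. In our proof the distinction is made by the strict inequality $\theta<1/2$. The conjectured bound $O(M\log D)$ for the one-dimensional discrete Fourier transform (see \cite{RV,BLLMR}) concerns growing $q$ and does not follow from our results.

Several of our tools are borrowed. Induction on the dimension from an inequality in one variable was used to bound additive energies on discrete cubes by Kane and Tao \cite{KT} and by de Dios Pont, Greenfeld, Ivanisvili and Madrid \cite{DGIM}. Lemma \ref{le:square} is a weighted inequality of this kind, in which the loss depends on $|T|/h$ rather than on $|T|$. The random scaling in Lemma \ref{le:maj}, which turns a sum into a maximum, is the precision sampling of Andoni, Krauthgamer and Onak \cite{AKO}.

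Lemma \ref{le:budget} below is the multiplicative weights estimate. Its use with a single entropy budget for all amplitude levels is the method of \cite{BIK}. The probabilistic step combines sample compression \cite{LW} with the change of measure used in PAC-Bayesian bounds \cite{McA}.

In \cite{BIK} the factor $\log M$ is the cost of naming the point at which each correction is made. Our new step is to use Lemma \ref{le:maj} to confine these points to small sets that are themselves cheap to describe.

\section{RIP with the optimal number of samples}

In this section $1\le M\le D$, $L:=\log(3D/M)\ge1$ and $\Sigma:=\{1,-1,i,-i\}$. We fix a power of two $\alpha\le2^{-6}$, and we let $\Lambda$ be the set of powers of two in $[\alpha,M]$. Its elements $\lambda$ are called \emph{levels}. The constants $C$ do not depend on $\alpha$.

\subsection{Corrections and their cost}

Let $\mathcal V$ be the family of the $4D$ functions $\sigma e_k$ with $\sigma\in\Sigma$ and $k\in Q^d$. An \emph{approximation of scale $B>0$} consists of a probability vector $\widehat P$ on $\mathcal V$, initially uniform, and the polynomial
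$$
\widehat g=B\sum_{v\in\mathcal V}\widehat P(v)\,v .
$$
A \emph{correction} at $(y,\sigma)\in\Omega\times\Sigma$ with accuracy $\tau>0$ multiplies each $\widehat P(v)$ by
$$
\exp\Big(\frac{\tau}{\sqrt2B}\re\big(\bar\sigma v(y)\big)\Big)
$$
and renormalizes. Corrections commute with each other. A correction is \emph{valid} for a target $g$ if, just before it is made,
$$
\re\big(\bar\sigma(g(y)-\widehat g(y))\big)\ge\tau/\sqrt2 .
$$
If $|g(y)-\widehat g(y)|>\tau$, then some $\sigma$ gives a valid correction at $y$. We always use the first such $\sigma$.

\begin{lem}\label{le:budget}
Let $1\le M'\le D$, $g\in\Pi_q^d(M')$ and $B^2\ge2M'\|g\|^2$. Then $|g|\le B$ everywhere, and the accuracies of any sequence of valid corrections satisfy
$$
\sum_n\tau_n^2\le4B^2\log(3D/M').
$$
\end{lem}

\begin{proof}
Separate the real and imaginary parts of the coefficients to write $g=B\sum_va_vv$. Here $a_v\ge0$, at most $2M'$ of the $a_v$ are nonzero, and $\sum a_v^2=\|g\|^2/B^2\le1/(2M')$. Hence $a:=\sum a_v\le1$ and $|g|\le B$.

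Put $P(v)=a_v+(1-a)/(4D)$. This is a probability vector with $g=B\sum P(v)v$ and $\sum P(v)^2\le\sum a_v^2+1/(4D)$. Consider the relative entropy $\KL=\sum P(v)\log(P(v)/\widehat P(v))\ge0$. By Jensen's inequality, its initial value is at most
$$
\log\Big(4D\sum_v P(v)^2\Big)\le\log(3D/M').
$$
For a valid correction put $b=\tau/(\sqrt2B)$ and $\xi(v)=\re(\bar\sigma v(y))\in[-1,1]$. Then $\E_P\xi-\E_{\widehat P}\xi\ge b$. By Hoeffding's lemma, $\KL$ changes by
$$
-b\,\E_P\xi+\log\E_{\widehat P}\,e^{b\xi}\le-b^2+\frac{b^2}2=-\frac{\tau^2}{4B^2}.
$$
Summing over the corrections proves the lemma.
\end{proof}

A \emph{round} on a set $A\subset\Omega$, with accuracy $\tau$ and tolerance $0<\eta\le1/2$, is the following random procedure. As long as the set
$$
V=\{y\in A:|g(y)-\widehat g(y)|>\tau\}
$$
has more than $\eta|A|$ elements, draw $y$ uniformly from $V$ and make a valid correction at $y$. The procedure stops by Lemma \ref{le:budget}. We call the final set $V$ the \emph{error set} of the round. Its measure is at most $\eta\mu(A)$.

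The \emph{record} of the round is the list of pairs $(y,\sigma)$ that were used. To any list of $n\ge0$ elements of $A\times\Sigma$ we give the \emph{weight} $2^{-n-1}(4|A|)^{-n}$; the empty list has weight $1/2$ even if $A$ is empty. These weights add up to at most $1$. We define the \emph{cost} of a round with $n$ corrections as
\begin{equation}\label{eq:cost}
\log2+n\log(8/\eta).
\end{equation}
A given record of length $n$ occurs with probability at most $(\eta|A|)^{-n}$. Hence
\begin{equation}\label{eq:ratio}
\text{probability of the record}\le e^{\text{cost}}\cdot\text{weight of the record}.
\end{equation}

\subsection{Locating the large values}

Let $f\in\Pi_q^d(M)$ with $\|f\|=1$, and put $F_\lambda:=\{x\in\Omega:|f(x)|^2\ge\lambda/4\}$. We now construct sets $A_{\lambda,1}\subset A_{\lambda,2}\subset\cdots$ that contain most of $F_\lambda$. The sampling set plays no role in this construction.

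For each $1\le s\le\log_2M$ take the polynomials of Lemma \ref{le:maj}, in order of decreasing norm. Then $\|g_{s,l}\|^2\le C_12^{(1-\gamma)s}/l$. For each target $g_{s,l}$ we keep one approximation $\widehat g_{s,l}$, which is never restarted. Its scale is given by
$$
B_{s,l}^2:=4C_1M\,2^{-\gamma s}/l .
$$
This scale does not depend on $f$, and Lemma \ref{le:budget} applies with $M'=2^{1-s}M$.

We treat the levels in decreasing order. At level $\lambda$, put $A_{\lambda,s}=\Omega$ for $s>\log_2M$. Then do the following for $s=\lfloor\log_2M\rfloor,\ldots,1$. Call $l$ \emph{active} if $B_{s,l}\ge\sqrt\lambda/2$. For each active $l$ in turn, run a round for $g_{s,l}$ on $A_{\lambda,s+1}$ with accuracy $\sqrt\lambda/8$ and tolerance $8^{-s}$. Then set
$$
A_{\lambda,s}:=\big\{x\in A_{\lambda,s+1}:|\widehat g_{s,l}(x)|\ge\sqrt\lambda/4\ \text{for some active } l\big\}.
$$
We call these rounds \emph{auxiliary}, and we write $\ell_\lambda$ for their total cost at level $\lambda$. The sets $A_{\lambda,s}$ can be computed from the records at levels $\ge\lambda$, without knowledge of $f$.

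\begin{lem}\label{le:sets}
For every outcome of the construction and every $s\ge1$,
\begin{align}
\sum_\lambda\lambda\,\mu(A_{\lambda,s})&\le C2^s,\label{eq:a}\\
\sum_\lambda\lambda\,\mu(F_\lambda\setminus A_{\lambda,s})&\le C2^{-\gamma s},\label{eq:b}\\
\sum_\lambda\lambda\,\ell_\lambda&\le CML.\label{eq:c}
\end{align}
\end{lem}

\begin{proof}
We use repeatedly that the levels not exceeding a number $a\ge0$ have sum at most $2a$. Let $a_s$ be the left side of (\ref{eq:a}). If $s>\log_2M$, then $a_s\le2M\le2^{s+1}$ and (\ref{eq:b}) is trivial.

Let $s\le\log_2M$, and let $V_{\lambda,s}$ be the union of the error sets of the rounds that define $A_{\lambda,s}$. Then $\mu(V_{\lambda,s})\le4^{-s}\mu(A_{\lambda,s+1})$. On $A_{\lambda,s}\setminus V_{\lambda,s}$ we have $\lambda\le64\max_l|g_{s,l}|^2$. Hence
$$
a_s\le128\sum_l\|g_{s,l}\|^2+4^{-s}a_{s+1}\le128C_12^s+a_{s+1}/4,
$$
and (\ref{eq:a}) follows by downward induction.

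Next let $x\in F_\lambda\cap A_{\lambda,s+1}$ with $x\notin V_{\lambda,s}$, and suppose that $|g_{s,l}(x)|\ge|f(x)|$ for some $l$. Then $B_{s,l}\ge|g_{s,l}(x)|\ge\sqrt\lambda/2$. So $l$ is active, $|\widehat g_{s,l}(x)|\ge3\sqrt\lambda/8$, and $x\in A_{\lambda,s}$. It follows that
$$
\sum_\lambda\lambda\,\mu\big(F_\lambda\cap (A_{\lambda,s+1}\setminus A_{\lambda,s})\big)
\le8\int_{\{\max_l|g_{s,l}|<|f|\}}|f|^2d\mu+4^{-s}a_{s+1}\le C2^{-\gamma s}.
$$
Summing this estimate over $s,s+1,\ldots$ gives (\ref{eq:b}).

Finally fix $(s,l)$, and let $n_\lambda$ be the number of corrections of $\widehat g_{s,l}$ at level $\lambda$. Since $\log(3D/(2^{1-s}M))\le sL$, Lemma \ref{le:budget} gives $\sum_\lambda\lambda n_\lambda\le256B_{s,l}^2\,sL$. The levels at which $l$ is active have sum at most $8B_{s,l}^2$. By (\ref{eq:cost}),
$$
\sum_\lambda\lambda\,\ell_\lambda\le CL\sum_s\sum_{l\le2^s}s^2B_{s,l}^2\le CML\sum_{s\ge1}s^32^{-\gamma s}\le CML. \qedhere
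$$
\end{proof}

\subsection{The sampling theorem}

\begin{thm}\label{th:main}
For every $q\ge1$ there is a constant $C_q$ with the following property. Let $d\ge1$, $1\le M\le D$ and $0<\delta,\epsilon<1$. Choose $X$ by the continuous model, or by the grid model with an admissible $m$. If
$$
N\ge C_q\,M\Big(\delta^{-4}\log\frac2\delta\,\log\frac{eD}M+\delta^{-2}\log\frac1\epsilon\Big),
$$
then with probability at least $1-\epsilon$ the set $X$ has the RIP of order $M$ with constant $\delta$.
\end{thm}

\begin{proof}
We first treat the grid model. In Steps 1--3, the set $X\in\Omega^N$ and the polynomial $f\in\Pi_q^d(M)$ with $\|f\|=1$ are arbitrary. The estimates there hold for every outcome of the rounds.

\medskip
\noindent\emph{Step 1. Describing $f$.}
For $r\ge0$ put
$$
s_0=\lceil8/\gamma\rceil+2\log_2(1/\alpha),\qquad s_r=2^rs_0,\qquad\eta_r=4^{-s_r}.
$$
We let $r$ run from $0$ to the first value for which $s_r>\log_2M$. For each level $\lambda$, the sets
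$$
E_{\lambda,0}=A_{\lambda,s_0},\qquad E_{\lambda,r}=A_{\lambda,s_r}\setminus A_{\lambda,s_{r-1}}\quad(r\ge1)
$$
form a partition of $\Omega$. By (\ref{eq:a}) and the choice of $s_0$,
\begin{equation}\label{eq:err}
\sum_\lambda\lambda\,\eta_r\,\mu(E_{\lambda,r})\le C2^{-s_r},\qquad\sum_r2^{-s_r}\le2\alpha^2 .
\end{equation}

We keep one approximation $\widehat f$ of $f$, of scale $\sqrt{2M}$. For each pair $(\lambda,r)$ it undergoes a \emph{main round} on $E_{\lambda,r}$, with accuracy $\alpha\sqrt\lambda$ and tolerance $\eta_r$. A main round has one additional rule. Whenever some index $j$ satisfies
\begin{equation}\label{eq:rule}
x_j\in E_{\lambda,r},\qquad|f(x_j)|^2\le\lambda/\alpha,\qquad|f(x_j)-\widehat f(x_j)|>\alpha\sqrt\lambda,
\end{equation}
we make a valid correction at $x_j$ for the first such $j$. Only when there is no such index do we draw a random point or stop, as before. Let $n_{\lambda,r}$ count the corrections of both kinds. By Lemma \ref{le:budget},
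\begin{equation}\label{eq:n}
\sum_{\lambda,r}\lambda\,n_{\lambda,r}\le8\alpha^{-2}ML .
\end{equation}

The record of a main round consists of the list of its random corrections, together with the numbers $\nu(j,\sigma)$ of corrections made at $(x_j,\sigma)$ under (\ref{eq:rule}). Corrections commute, so their order is not needed. The weight of this record is the weight of the list multiplied by
\begin{equation}\label{eq:mult}
\prod_{j,\sigma}\big(\eta_r\one_{E_{\lambda,r}}(x_j)\big)^{\nu(j,\sigma)},\qquad\text{where }0^0=1.
\end{equation}
Given $f$, $X$ and the earlier rounds, the list determines the whole round. Hence (\ref{eq:ratio}) remains true when the cost (\ref{eq:cost}) is computed with $n=n_{\lambda,r}$.

We arrange all rounds in \emph{stages}. These are indexed by the powers of two of the form $t=2^{-r}\lambda$, taken in decreasing order. Stage $t$ consists of the auxiliary rounds of level $t$, if $t\in\Lambda$, followed by the main rounds with $2^{-r}\lambda=t$ in order of increasing $r$. Since $\lambda\ge t$, the set $E_{\lambda,r}$ is available when it is needed.

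Let $\mathcal L_t$ be the total cost of the stages $\ge t$. We have $\log(8/\eta_r)\le C2^rs_0$. So (\ref{eq:c}) and (\ref{eq:n}) give
\begin{equation}\label{eq:L}
\sum_tt\,\mathcal L_t\le2\sum_\lambda\lambda\ell_\lambda+2\sum_{\lambda,r}2^{-r}\lambda\Big(\log2+n_{\lambda,r}\log\frac8{\eta_r}\Big)\le C\alpha^{-2}s_0ML .
\end{equation}

\medskip
\noindent\emph{Step 2. An approximation of $|f|^2$.}
For $z\in\C$ put $\psi_\lambda(z)=\min\{(|z|^2-\lambda)_+,\lambda\}$. Since $|f|^2\le M$, we have $\sum_\lambda\psi_\lambda(f)=(|f|^2-\alpha)_+$. The function $\psi_\lambda$ is $3\sqrt\lambda$-Lipschitz and vanishes for $|z|\le\sqrt\lambda$. Hence
\begin{equation}\label{eq:lip}
|z-f(x)|\le\alpha\sqrt\lambda\quad\Longrightarrow\quad|\psi_\lambda(z)-\psi_\lambda(f(x))|\le3\alpha\lambda\,\one_{F_\lambda}(x).
\end{equation}
Note also that $\sum_\lambda\lambda\one_{F_\lambda}\le8|f|^2$.

Let $\widehat f_{\lambda,r}$ be the approximation at the end of the main round $(\lambda,r)$, and define
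$$
u_{\lambda,r}=\one_{E_{\lambda,r}}\,\psi_\lambda(\widehat f_{\lambda,r}),\qquad
u_t=\sum_{2^{-r}\lambda=t}u_{\lambda,r},\qquad u=\sum_tu_t .
$$
At a sample point $x_j$, rule (\ref{eq:rule}) lets us apply (\ref{eq:lip}) at every level $\lambda\ge\alpha|f(x_j)|^2$. The other levels cause a total error of at most $2\alpha|f(x_j)|^2$. Thus
\begin{equation}\label{eq:sample}
\big|u(x_j)-|f(x_j)|^2\big|\le\alpha+26\alpha|f(x_j)|^2\qquad(1\le j\le N).
\end{equation}
On $E_{\lambda,r}$ we can apply (\ref{eq:lip}) outside the error set, and on the error set the error is at most $\lambda$. With (\ref{eq:err}) this gives
\begin{equation}\label{eq:mean}
\Big|\int u\,d\mu-1\Big|\le C\alpha .
\end{equation}

Let $U_t$ be the set of indices $j$ used under (\ref{eq:rule}) in the stages $\ge t$, and let $U$ be the union of the $U_t$. If $j$ is used at level $\lambda$, then $1+|f(x_j)|^2\le2\lambda/\alpha$. Since $u_t\ge0$, it follows from (\ref{eq:sample}), (\ref{eq:mean}) and (\ref{eq:n}) that
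\begin{equation}\label{eq:used}
\sum_t\sum_{j\in U_t}\Big|u_t(x_j)-\int u_t\,d\mu\Big|\le C\sum_{j\in U}\big(1+|f(x_j)|^2\big)\le C\alpha^{-3}ML .
\end{equation}

\medskip
\noindent\emph{Step 3. Two normalizing factors.}
Put $v_t=\alpha u_t/t$ and
$$
R_t=\int v_t^2e^{v_t}d\mu,\qquad
b_t=\prod_{2^{-r}\lambda\ge t}\big(1-\eta_r\one_{E_{\lambda,r}}\big)^{-4},\qquad\beta_t=\int b_t\,d\mu .
$$
We claim that
\begin{equation}\label{eq:norm}
\sum_tt\,(R_t+\log\beta_t)\le C\alpha^2 .
\end{equation}

Outside the error set of its round, $u_{\lambda,r}$ vanishes off $E_{\lambda,r}\cap F_\lambda$. For $r\ge1$ this intersection lies in $F_\lambda\setminus A_{\lambda,s_{r-1}}$. By (\ref{eq:b}), (\ref{eq:err}) and $\gamma s_0\ge8$, we obtain
$$
\sum_\lambda\lambda\,\mu(u_{\lambda,r}\ne0)\le C\,16^{-2^r}.
$$
This also holds for $r=0$, because $\sum_\lambda\lambda\mu(F_\lambda)\le8$.

At a point where $u_t\ne0$, let $r$ be the largest index for which $u_{\lambda,r}\ne0$ with $\lambda=2^rt$. There $v_t\le2^{r+1}\alpha$, and so $t\,v_t^2e^{v_t}\le4\alpha^2\lambda\,e^{2^{r+1}}$. Therefore
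$$
\sum_ttR_t\le C\alpha^2\sum_{r\ge0}(e^2/16)^{2^r}\le C\alpha^2 .
$$

Next put $\zeta_\lambda=8\sum_r\eta_r\one_{E_{\lambda,r}}$. Then $\zeta_\lambda\le1/4$, so $e^{\zeta_\lambda}\le\sqrt2$. Also $b_t\le\prod_{\lambda\ge t}e^{\zeta_\lambda}$. Telescoping this product gives
$$
b_t-1\le\sum_{\lambda\ge t}(e^{\zeta_\lambda}-1)\prod_{t\le\lambda'<\lambda}e^{\zeta_{\lambda'}}\le2\sum_{\lambda\ge t}\zeta_\lambda\sqrt{\lambda/t}.
$$
Hence $\sum_tt\log\beta_t\le C\sum_\lambda\lambda\int\zeta_\lambda\,d\mu\le C\alpha^2$ by (\ref{eq:err}). This proves (\ref{eq:norm}).

\medskip
\noindent\emph{Step 4. An event that does not involve $f$.}
Fix a stage $t$. A \emph{history} $H$ is any choice of records for the rounds of the stages $\ge t$. We require only that the points of each list lie in the set on which that round runs, as computed from the earlier auxiliary records. The corrections need not be valid for any target. Let $w_X(H)$ be the product of the weights of the records.

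The sets $E_{\lambda,r}$ of these rounds and the number $\beta_t$ depend only on the auxiliary records, and $U_t$ depends only on $H$. For fixed $H$, the weight $w_X(H)$, the function $v_t$ and the number $R_t$ depend on $X$ only through the points $x_j$ with $j\in U_t$. Define
$$
S_t=\sum_{j\notin U_t}\Big(v_t(x_j)-\int v_t\,d\mu\Big),\qquad
Z_t^\pm(X)=\sum_Hw_X(H)\,\beta_t^{-N}\,e^{\pm S_t-NR_t}.
$$

Now let $X$ be random. Since $e^{\pm v}\le1\pm v+v^2e^v$ for $v\ge0$, the conditional expectation of $e^{\pm S_t-NR_t}$ given $(x_j)_{j\in U_t}$ is at most $1$. Hence
$$
\E Z_t^\pm\le\E\sum_Hw_X(H)\beta_t^{-N}.
$$
To bound this sum, first fix the auxiliary records. The weights of the lists of each main round add up to at most $1$. The products of the factors (\ref{eq:mult}), summed over the numbers $\nu(j,\sigma)$ of all main rounds, give $\prod_jb_t(x_j)$, whose expectation is $\beta_t^N$. Finally we sum over the auxiliary records, from the last to the first, and obtain
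$$
\E Z_t^\pm\le1 .
$$

Let $\Theta=\sum_tt\le2M$. By Markov's inequality, with probability at least $1-\epsilon$ we have $\Theta^{-1}\sum_ttZ_t^\pm\le2/\epsilon$ for both signs. By concavity of the logarithm, on this event
\begin{equation}\label{eq:event}
\sum_tt\log Z_t^\pm(X)\le2M\log(2/\epsilon)\qquad\text{for both signs.}
\end{equation}

\medskip
\noindent\emph{Step 5. Conclusion.}
Fix $X$ satisfying (\ref{eq:event}), and take any $f\in\Pi_q^d(M)$ with $\|f\|=1$. Run the procedure of Step 1, and let $\E'$ denote expectation over its random draws. By (\ref{eq:ratio}), it produces a given history $H$ of the stages $\ge t$ with probability at most $e^{\mathcal L_t}w_X(H)$. Therefore
$$
\E'\exp\big(\pm S_t-NR_t-N\log\beta_t-\mathcal L_t\big)\le Z_t^\pm(X),
$$
and Jensen's inequality gives
$$
\pm\E'S_t\le\log Z_t^\pm(X)+\E'\big(\mathcal L_t+NR_t+N\log\beta_t\big).
$$
Multiply by $t/\alpha$ and sum over $t$. Use (\ref{eq:L}), (\ref{eq:norm}) and (\ref{eq:event}), and restore the indices in $U_t$ by (\ref{eq:used}). The result is
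$$
\Big|\E'\Big(\sum_{j=1}^Nu(x_j)-N\int u\,d\mu\Big)\Big|\le C\alpha N+C\alpha^{-3}s_0ML+2\alpha^{-1}M\log\frac2\epsilon .
$$
Suppose that
\begin{equation}\label{eq:N}
N\ge\alpha^{-4}s_0ML+\alpha^{-2}M\log(2/\epsilon).
\end{equation}
Then the right side is at most $C\alpha N$. Put $Y=\sum_j|f(x_j)|^2$. By (\ref{eq:sample}) and (\ref{eq:mean}),
$$
|Y-N|\le26\alpha Y+C\alpha N .
$$
Since $26\alpha\le1/2$, this gives $|Y-N|\le C_2\alpha N$, where $C_2$ depends only on $q$. Let $\alpha$ be the largest power of two not exceeding $\min\{2^{-6},\delta/C_2\}$. Then (\ref{eq:N}) follows from the hypothesis when $C_q$ is large, and (\ref{eq:rip}) holds.

It remains to treat the continuous model. Let $X^{(m)}$ be obtained from $X$ by rounding each coordinate down to a multiple of $1/m$. For $m>4q$ it follows the grid model with an admissible $m$, and $C_q$ does not depend on $m$. The least constant $\delta_M(X)$ for which (\ref{eq:rip}) holds is a continuous function of $X$, and $X^{(m)}\to X$. By Fatou's lemma,
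$$
\Pr\big(\delta_M(X)>\delta\big)\le\liminf_{m\to\infty}\Pr\big(\delta_M(X^{(m)})>\delta\big)\le\epsilon . \qedhere
$$
\end{proof}

\section{Lower bounds}

\subsection{Arbitrary sampling sets}

We recall three known facts. Part (b) below goes back to Zhang \cite{Zh}, and part (c) to Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}. Here $\delta_s$ denotes the least RIP constant of order $s$ of the matrix.

\begin{thm}[{\cite[Theorems 6.9, 6.25 and 10.11]{FR}}]\label{th:known}
\leavevmode
\begin{enumerate}
\item[(a)] If a complex matrix has $\delta_{2M}<1/3$, then BP recovers every $M$-sparse vector.
\item[(b)] If it has $\delta_{13M}<1/6$, then OMP recovers every $M$-sparse vector within $12M$ steps.
\item[(c)] Let $A\in\R^{n\times D}$. If every $2s$-sparse $c\in\R^D$ minimizes $\|z\|_1$ subject to $Az=Ac$, then $n\ge s\log(D/(4s))/\log9$.
\end{enumerate}
\end{thm}

Together with Theorem \ref{th:main}, these facts determine how far the sample size of Theorem \ref{th:xu} can be reduced for BP.

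\begin{thm}\label{th:opt}
Let $N^*$ be the least size of a set $X\subset[0,1]^d$ from which BP recovers every $f\in\Pi_q^d(M)$. For all $d\ge1$ and $2\le M\le D$,
$$
c\,M\log(eD/M)\le N^*\le C\,M\log(eD/M),
$$
where $c>0$ is absolute and $C$ depends only on $q$. The upper bound is attained by a set from which OMP also recovers every such $f$ within $12M$ steps.
\end{thm}

\begin{proof}
If $13M\le D$, apply Theorem \ref{th:main} with order $13M$, $\delta=1/7$ and $\epsilon=1/2$. Then apply parts (a) and (b) to ${\mathcal F}_X/\sqrt N$. If $13M>D$, take all $D$ points of the grid with $m=2q+1$, for which ${\mathcal F}_X$ has orthogonal columns.

For the lower bound, suppose that BP succeeds on $X$. The samples then determine every element of an $M$-dimensional space, so $N\ge M$. The real and imaginary parts of ${\mathcal F}_X$ form a real matrix with $2N$ rows, to which (c) applies with $s=\lfloor M/2\rfloor\ge M/3$. For $D\ge2M$ this gives $N\ge M\log(D/(2M))/(6\log9)$. The two estimates together prove the claim.
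\end{proof}

\subsection{Grids that are not admissible}

The next theorem uses the subspace construction and second moment argument of B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR}; see also \cite{Rao}. We include a proof for our sampling model.

\begin{thm}\label{th:grid}
Suppose that $m\ge2q+1$ is not admissible, and let $p$ be its least prime factor. Let $M=p^h$ with an integer $1\le h\le d/4$, and choose $X$ by the grid model. If
$$
N\le Mhd/50,
$$
then with probability at least $1-e^{-d/4}$ some nonzero $f\in\Pi_q^d(M)$ vanishes on $X$.
\end{thm}

\begin{proof}
Since (\ref{eq:adm}) fails, $Q$ contains the integers $-q+am/p$ for $0\le a<p$. For $x\in\Omega$ put $\bar x=mx\bmod p$. If $x$ is uniform on $\Omega$, then $\bar x$ is uniform on $\F_p^d$. Let $V\subset\F_p^d$ be a subspace of codimension $h$. Its indicator is a combination of $M$ characters of $\F_p^d$. Hence the function
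$$
x\longmapsto e_{(-q,\ldots,-q)}(x)\,\one_V(\bar x)
$$
agrees on $\Omega$ with a nonzero element of $\Pi_q^d(M)$. It suffices to find such a $V$ that contains no $\bar x_j$.

For $A\in\F_p^{h\times(d-h)}$ let $V_A=\{(y,Ay):y\in\F_p^{d-h}\}$. Let $Y$ count the matrices $A$ for which $V_A$ contains no $\bar x_j$. Each $V_A$ has density $1/M$. If $A-A'$ has rank $h-a$, then $V_A\cap V_{A'}$ has density $p^{a-h}/M$. The probability that both subspaces are missed, divided by the product of the two individual probabilities, is then
$$
\Big(1+\frac{p^{a-h}-p^{-h}}{M(1-1/M)^2}\Big)^N .
$$
For $a=0$ this equals $1$. For $1\le a\le h$ it is at most $\exp(4N2^{a-h}/M)\le e^{0.08ad}$, because $h\le a2^{h-a}$.

The space $\F_p^h$ has at most $p^{ah}$ subspaces of dimension $a$. So a uniform matrix has rank $h-a$ with probability at most $p^{ah}p^{-a(d-h)}\le2^{-ad/2}$. Therefore
$$
\frac{\E Y^2}{(\E Y)^2}\le1+\sum_{a\ge1}2^{-ad/2}e^{0.08ad}\le\frac1{1-e^{-d/4}} .
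$$
The theorem follows from $\Pr(Y>0)\ge(\E Y)^2/\E Y^2$.
\end{proof}

In Theorem \ref{th:grid} we have $p\le m\le4q$, so for fixed $q$ the number $Mhd$ has order $M\log M\log D$. When a nonzero $M$-sparse polynomial vanishes on $X$, the RIP fails and no decoder recovers all of $\Pi_q^d(M)$. Thus the grid model attains the Gaussian rate for all $d$ and $M$ exactly when $m$ is admissible.

\begin{example}
Take $q=2$, the degree used in the experiments of \cite{Xu}. The values $m=7$ and $m\ge9$ are admissible, while $m=5,6,8$ are not. Let $M=2^{\lfloor d/4\rfloor}$ and let $d\to\infty$. On the grid of mesh $1/7$, BP recovers every $M$-sparse polynomial from $O(Md)$ random points, with probability tending to $1$. On the finer grid of mesh $1/8$, every decoder needs at least $cMd^2$ random points to do so, where $c>0$ is absolute.
\end{example}

\end{document}
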